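# Monotone weakening and exact convergence rates of tail dependence in non-stationary exponential factor copula models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exponential factor copulas are fitted to spatial extremes because their dependence appears to weaken as the threshold rises. We prove that it does, at every level, for any number of sites, any correlation function and any spatially varying rate. The survival copula satisfies $\bar C(t\mathbf p)\le t\bar C(\mathbf p)$, and the joint exceedance coefficient $\chi_K(u)$ of any non-degenerate compact region $K$ decreases strictly to its limit $\chi_K$. We find the best bound on $\chi_K(u)/\chi_K$ that holds for all regions and correlation functions. We also determine $\chi_K(u)-\chi_K$ up to a relative error smaller than every power of $1-u$. The speed of convergence is set by the largest rate parameter in the region. For two sites and a constant rate, this corrects both the sign and the order of the expansion of Castro-Camilo and Huser (2020).

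**Keywords:** Ehrhard's inequality, factor copula model, non-stationarity, rate of convergence, spatial extremes, sub-asymptotic dependence.

## 1 Introduction

The damage caused by a storm or a heatwave depends on the area over which it is extreme. Risk assessment therefore needs the probability that a high quantile is exceeded throughout a region, often at levels beyond those observed. For two sites, this probability is usually summarized by $\chi(u)$, the chance that one site exceeds its $u$-quantile given that the other does. Generalized Pareto models make $\chi(u)$ constant at high levels (Rootzén et al., 2018), whereas estimates from environmental data tend to decline. This discrepancy has led to sub-asymptotic models such as those of Huser et al. (2017) and Huser and Wadsworth (2019).

One of the most tractable of these models adds a common exponential factor to a Gaussian process. Krupskii et al. (2018) introduced it and showed that its extreme-value limit is of Hüsler and Reiss (1989) type. Castro-Camilo and Huser (2020) allowed the rate of the factor to vary over space, and chose the model for U.S. precipitation because of its decreasing $\chi(u)$. They illustrate the decrease graphically. Their theoretical result on finite levels, Proposition 1 in the arXiv version, concerns two sites with a common rate $\lambda$. It states that

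$$\chi(u)-\chi\sim-\frac{2\phi\{z(u)\}}{(1-u)z(u)},\qquad u\to1,\tag{1.1}$$

where $\chi=\lim_{u\to1}\chi(u)$, $z(u)$ is the marginal quantile and $\phi$ is the standard normal density. A negative difference is incompatible with a decreasing $\chi(u)$, and we show below that (1.1) is incorrect.

Later work on wider classes of mixtures identifies limiting dependence coefficients (Engelke et al., 2019; Dell'Oro et al., 2026; Nag et al., 2026). Higher-order expansions exist for other constructions, including correlation mixtures (Manner and Segers, 2011) and Gaussian triangular arrays (Hashorva et al., 2016). For the exponential factor model, we know of no proof of monotonicity and no convergence rate other than (1.1).

This paper makes three contributions, all for the non-stationary model on an arbitrary compact set of sites. First, we prove that dependence weakens at every level, and not only in the far tail. Second, we bound the relative error of the limiting model, with a constant that is optimal at each level. Third, we find the exact rate of convergence, with its constant and an expansion to all orders in $1/\log(1-u)$.

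Section 2 defines the model and its exceedance coefficients. Section 3 states the results, and Section 4 discusses their consequences. The proofs are in Appendices A and B.

## 2 Joint exceedances in factor copula models

### 2.1 The non-stationary exponential factor copula model

Let $K\subset\mathbb R^2$ be compact, and possibly finite. Let $Z$ be a centered Gaussian process on $K$ with unit variance, continuous paths and correlation function $\rho$. Let $\mathbf s\mapsto\lambda_{\mathbf s}>0$ be continuous, with maximum $\lambda_*$ on $K$. The model is the copula of

$$W(\mathbf s)=Z(\mathbf s)+V/\lambda_{\mathbf s},\qquad \mathbf s\in K,\tag{2.1}$$

where $V$ is standard exponential and independent of $Z$. We call $K$ *non-degenerate* if $\rho(\mathbf s_1,\mathbf s_2)<1$ for at least one pair of sites. For sites $\mathbf s_1,\dots,\mathbf s_D$, we write $Z_j$, $\lambda_j$, $\rho_{jk}$ and so on, and we put

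$$\gamma_{jk}=\lambda_j^2-2\rho_{jk}\lambda_j\lambda_k+\lambda_k^2.$$

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. At a site with rate $\lambda$, the marginal distribution $F(\cdot;\lambda)$ is given by

$$1-F(w;\lambda)=\bar\Phi(w)+e^{\lambda^2/2-\lambda w}\Phi(w-\lambda).\tag{2.2}$$

Its $u$-quantile $z_\lambda(u)$ is smooth in $(\lambda,u)$, decreases in $\lambda$, and exceeds $\Phi^{-1}(u)$. With $U(\mathbf s)=F\{W(\mathbf s);\lambda_{\mathbf s}\}$, the survival copula of $D$ sites is

$$\bar C(\mathbf p)=\Pr(U_1>1-p_1,\dots,U_D>1-p_D).$$

### 2.2 Exceedance coefficients of a region

Our object of study is

$$\chi_K(u)=\frac{\Pr\{U(\mathbf s)>u\text{ for all }\mathbf s\in K\}}{1-u},\qquad 0<u<1,$$

which equals $\chi(u)$ when $K$ has two points. Throughout, $L=-\log(1-u)$. Define

$$A(\mathbf s)=e^{\lambda_{\mathbf s}Z(\mathbf s)-\lambda_{\mathbf s}^2/2},\qquad r_\lambda(u)=\frac{e^{\lambda^2/2-\lambda z_\lambda(u)}}{1-u}-1.$$

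The quantity $r_\lambda(u)$ involves only one margin. Lemma 3 shows that it is positive, increases with $\lambda$, and tends to zero as $u\to1$.

We have $U(\mathbf s)>u$ if and only if $e^{-V}<(1-u)\{1+r_{\lambda_{\mathbf s}}(u)\}A(\mathbf s)$. Since $e^{-V}$ is uniform, conditioning on $Z$ gives

$$\chi_K(u)=\mathrm E\min(e^L,M_u),\qquad M_u=\min_{\mathbf s\in K}\{1+r_{\lambda_{\mathbf s}}(u)\}A(\mathbf s).\tag{2.3}$$

This is the usual calculation for random scale constructions (Breiman, 1965; Engelke et al., 2019). By dominated convergence,

$$\chi_K=\lim_{u\to1}\chi_K(u)=\mathrm E(M)>0,\qquad M=\min_{\mathbf s\in K}A(\mathbf s).$$

For two sites, $\chi_K=2\bar\Phi(\sqrt{\gamma_{12}}/2)$. In the same way, $\bar C(t\mathbf p)/t$ tends to the Hüsler–Reiss tail copula $\mathrm E(\min_jp_jA_j)$ as $t\to0$.

## 3 Sub-asymptotic tail properties

### 3.1 Weakening of dependence at all levels

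**Theorem 1.** *Consider Model (2.1).*

*(a) For any sites $\mathbf s_1,\dots,\mathbf s_D$,*

$$\bar C(t\mathbf p)\le t\,\bar C(\mathbf p),\qquad \mathbf p\in[0,1]^D,\quad t\in[0,1].$$

*(b) The function $\chi_K(u)$ is non-increasing on $(0,1)$. It is strictly decreasing if $K$ is non-degenerate.*

Thus $\bar C(t\mathbf p)/t$ converges to its limit from above, monotonically along every ray. The correlations may have any sign. The proof is in Appendix A.

When the rate is constant, exceeding a common level at every site is an event about $\min_jZ_j+V/\lambda$. Classical results on stochastic orders then apply, and they cover other factor distributions too.

**Proposition 1.** *Replace (2.1) by $W=Z+bV$, where $V$ is any real random variable independent of $Z$. Then $\chi_K(u)$ is non-increasing for all finite $K$, all $\rho$ and all $b>0$ if and only if $\Pr(V>v)$ is log-concave in $v$.*

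With unequal rates there is no such reduction to one variable. The proof of Theorem 1 instead uses Ehrhard's inequality to compare the joint exceedance event with a suitably chosen half-space.

### 3.2 A sharp bound for all regions

**Theorem 2.** *In Model (2.1), for every $u\in(0,1)$,*

$$1\le\frac{\chi_K(u)}{\chi_K}\le1+r_{\lambda_*}(u).$$

*For each $u$ and $\lambda_*$, these are the best bounds that hold for all $K$ and $\rho$.*

The upper bound does not depend on the number of sites, on the correlation function, or on how small $\chi_K$ is.

### 3.3 The exact rate of convergence

Let $\lambda^\circ$ be the smallest rate among the sites where $A$ attains its minimum. Define the measure

$$\mu(B)=\mathrm E\{M\,\mathbb I(\lambda^\circ\in B)\},$$

which has total mass $\chi_K$. Also put

$$g_\lambda(L)=\bar\Phi\Big(\frac L\lambda-\frac\lambda2\Big)-e^L\,\bar\Phi\Big(\frac L\lambda+\frac\lambda2\Big)>0 .$$

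Below, $c$ denotes a positive constant that depends on the model and may change from line to line.

**Theorem 3.** *Consider Model (2.1) with $K$ non-degenerate. Then $\lambda_*$ belongs to the support of $\mu$, and*

$$\chi_K(u)-\chi_K=\{1+O(e^{-cL^2})\}\int g_\lambda(L)\,\mu(\mathrm d\lambda),\qquad u\to1.\tag{3.1}$$

*Uniformly for $\lambda$ in compact subsets of $(0,\infty)$,*

$$g_\lambda(L)=\frac{\lambda^3}{L^2}\,\phi\Big(\frac L\lambda-\frac\lambda2\Big)\Big\{1+\frac{\lambda^2(\lambda^2-12)}{4L^2}+O(L^{-4})\Big\}.\tag{3.2}$$

The relative error in (3.1) is smaller than every power of $1-u$. The series in (3.2) continues to all orders in $L^{-2}$; see (B.2). The correlation function enters the leading term only through $\mu$, which does not depend on $u$.

**Corollary 1.** *Let $K$ be non-degenerate, and let $u\to1$.*

*(a) We always have $\log\{\chi_K(u)-\chi_K\}\sim-L^2/(2\lambda_*^2)$.*

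*(b) Suppose that $\mu([\lambda_*-\varepsilon,\lambda_*])\sim C\varepsilon^\beta$ as $\varepsilon\downarrow0$, with $C>0$ and $\beta\ge0$. Then*

$$\chi_K(u)-\chi_K\sim C\,\Gamma(1+\beta)\Big(\frac{\lambda_*^3}{L^2}\Big)^{1+\beta}\phi\Big(\frac L{\lambda_*}-\frac{\lambda_*}2\Big).$$

*(c) If $K$ is finite or the rate is constant, then $\mu_*=\mu(\{\lambda_*\})>0$ and*

$$\chi_K(u)-\chi_K=\mu_*\,g_{\lambda_*}(L)\{1+O(e^{-cL^2})\}.$$

*For a constant rate, $\mu_*=\chi_K$. For $D$ sites with $\gamma_{jk}>0$ whenever $j\ne k$,*

$$\mu_*=\sum_{j:\lambda_j=\lambda_*}\Pr(\lambda_kZ_k-\lambda_jZ_j>\gamma_{jk}/2\text{ for all }k\ne j).$$

For two sites, $\mu_*=\chi$ if the rates are equal and $\mu_*=\chi/2$ otherwise. In the setting of (1.1), part (c) and Lemma 3 give

$$\chi(u)-\chi\sim\frac{\lambda\,\chi\,\phi\{z(u)\}}{(1-u)z(u)^2},\qquad u\to1.\tag{3.3}$$

The difference is positive, and its size is smaller than in (1.1) by a factor of order $1/L$.

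The discrepancy arises in the last step of the proof of (1.1). In the notation of Castro-Camilo and Huser (2020), the term $(2-\chi)k(u)\sim2\phi\{z(u)-\lambda\}/z(u)$ is discarded as negligible next to $f(u)\sim2\phi\{z(u)\}/\{(1-u)z(u)\}$. But $\phi\{z(u)-\lambda\}\sim\phi\{z(u)\}/(1-u)$, so the two terms cancel to first order. Their conclusion that a smaller $\lambda$ gives faster convergence remains true.

Continuous regions can have rates that no finite set of sites produces. Index a segment $K$ by $\theta\in[-\pi,\pi]$, and let

$$\mathbf a_\theta=(1+2\cos\theta,\ 2\sin\theta)^T,\qquad \lambda_\theta=\|\mathbf a_\theta\|,\qquad Z(\theta)=\mathbf a_\theta^T\boldsymbol\xi/\lambda_\theta,$$

where $\boldsymbol\xi$ is standard bivariate normal with density $\phi_2$. Then $\phi_2(\boldsymbol\xi)A(\theta)=\phi_2(\boldsymbol\xi-\mathbf a_\theta)$. So $A$ is minimal at the point of the circle $\{\mathbf a_\theta\}$ farthest from $\boldsymbol\xi$, and $\phi_2(\boldsymbol\xi)M$ is invariant under rotations about the center of that circle. Hence $\mu/\chi_K$ is the law of $(5+4\cos\theta)^{1/2}$ with $\theta$ uniform. Part (b) applies with $\lambda_*=3$, $\beta=1/2$ and $C=\sqrt3\,\chi_K/\pi$, so the difference is of order $g_3(L)/L$.

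## 4 Concluding remarks

Theorems 1 and 2 give the direction and size of two errors made when data from Model (2.1) are analyzed with an asymptotic model. Using the limit $\chi_K$ at a finite level $u$ understates the joint exceedance probability, by a factor of at most $1+r_{\lambda_*}(u)$. Extrapolating a constant coefficient from a threshold $u_0$ overstates that probability at every higher level, by a factor of at most $1+r_{\lambda_*}(u_0)$. Both bounds need only one univariate quantile.

Theorem 3 shows that convergence is governed by the sites where the common factor is weakest. This holds even when they form a very small part of the region.

Our results concern exceedance at all sites. For two sites they also settle exceedance at one site or more, by inclusion–exclusion. For three or more sites, we have not determined whether $\Pr(\max_jU_j>u)/(1-u)$ is monotone in the non-stationary model.

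## A Monotonicity of joint exceedance probabilities

### A.1 Gaussian inequalities and marginal hazard rates

We use three classical facts. Let $\Pr_D$ be the standard Gaussian measure on $\mathbb R^D$.

* **Convexity of the normal hazard rate** (Sampford, 1953). The function $H=\phi/\bar\Phi$ satisfies $H'>0$ and $H''>0$ on $\mathbb R$.
* **Ehrhard's inequality** (Ehrhard, 1983). For non-empty open convex sets $B_0,B_1$ and $t\in[0,1]$,
$$\Phi^{-1}[{\Pr}_D\{(1-t)B_0+tB_1\}]\ge(1-t)\Phi^{-1}\{{\Pr}_D(B_0)\}+t\Phi^{-1}\{{\Pr}_D(B_1)\}.$$
* **Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). The $\varepsilon$-neighborhood of a Borel set $B$ has measure at least $\Phi[\Phi^{-1}\{\Pr_D(B)\}+\varepsilon]$.

Put $I=\phi\circ\Phi^{-1}$. It is concave on $(0,1)$, because $I'=-\Phi^{-1}$.

In this appendix we use the scale $b=1/\lambda$ in place of the rate. The marginal survivor function and density are

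$$\bar F_b(w)=\int_0^\infty e^{-v}\bar\Phi(w-bv)\,\mathrm dv,\qquad f_b(w)=\int_0^\infty e^{-v}\phi(w-bv)\,\mathrm dv.$$

Integration by parts gives

$$\bar F_b(w)=\bar\Phi(w)+bf_b(w).\tag{A.1}$$

**Lemma 1.** *The function $m(w,b)=\bar F_b(w)/f_b(w)$ is strictly decreasing in $w$. For any $x\in\mathbb R$ and $b_0>0$, there are $\alpha_0>0$ and $\alpha_1\in\mathbb R$ such that $m(x,b)\ge\alpha_0+\alpha_1b$ for all $b>0$, with equality at $b=b_0$.*

*Proof.* By (2.2) and (A.1), $bf_b(w)=\phi(w)/H(1/b-w)$. Therefore

$$m(w,b)=b+\frac{bH(1/b-w)}{H(w)},$$

which is strictly decreasing in $w$. Put $y_0=1/b_0-x$. Convexity of $H$ gives

$$bH(1/b-x)\ge bH(y_0)+H'(y_0)(1-b/b_0),$$

with equality at $b_0$. The second claim follows, with $\alpha_0=H'(y_0)/H(x)$. ∎

### A.2 A differential inequality for the joint survivor function

Let $\mathbf Z=(Z_1,\dots,Z_D)^T$ have a non-singular correlation matrix $\boldsymbol\Sigma$, and let $\mathbf b=(b_1,\dots,b_D)^T$ have positive entries. Define

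$$G(\mathbf w)=\Pr(\mathbf Z>\mathbf w),\qquad S(\mathbf w)=\Pr(\mathbf Z+V\mathbf b>\mathbf w)=\int_0^\infty e^{-v}G(\mathbf w-v\mathbf b)\,\mathrm dv.$$

Write $G_j=-\partial G/\partial w_j$ and $S_j=-\partial S/\partial w_j$. Since $0<G_j\le\phi(0)$, we may differentiate under the integral sign.

Write $Z_j=\mathbf e_j^T\boldsymbol\xi$, with unit vectors $\mathbf e_j$ and $\boldsymbol\xi$ standard normal. Then $G(\mathbf w)$ is the Gaussian measure of the convex set

$$B(\mathbf w)=\{\boldsymbol\xi:\mathbf e_j^T\boldsymbol\xi>w_j\text{ for all }j\}.$$

The set $(1-t)B(\mathbf w)+tB(\mathbf w')$ lies in $B\{(1-t)\mathbf w+t\mathbf w'\}$. The $\varepsilon$-neighborhood of $B(\mathbf w)$ lies in $B(\mathbf w-\varepsilon\mathbf 1)$. Ehrhard's inequality and Gaussian isoperimetry therefore give, respectively,

$$\Phi^{-1}\circ G\ \text{ is concave},\qquad\sum_jG_j\ge I(G).\tag{A.2}$$

The next lemma is the main step. Its proof passes to two dimensions as in Ehrhard's symmetrization, and then uses a single-crossing argument of the type in Karlin and Novikoff (1963).

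**Lemma 2.** *Fix $\mathbf w\in\mathbb R^D$ and define $x$ by $\bar\Phi(x)=G(\mathbf w)$. Then*

$$\sum_{j=1}^Dm(x,b_j)\,S_j(\mathbf w)\ge S(\mathbf w).$$

*Proof.* We omit the argument $\mathbf w$. Let $P(v)=G(\mathbf w-v\mathbf b)$. This function is strictly increasing, so $\bar\Phi(x)=P(0)<S<1$. As $b$ runs over $(0,\infty)$, $\bar F_b(x)$ increases continuously from $\bar\Phi(x)$ to $1$. Hence there is $b_0>0$ with

$$\bar F_{b_0}(x)=S.$$

Put $P_0(v)=\Phi(b_0v-x)$. Then $P_0(0)=P(0)$ and

$$\int_0^\infty e^{-v}\{P(v)-P_0(v)\}\,\mathrm dv=0.\tag{A.3}$$

By (A.2), the function $\Phi^{-1}(P)-\Phi^{-1}(P_0)$ is concave. It vanishes at $0$, and by (A.3) it also vanishes at some $v_0>0$. Thus $P\ge P_0$ on $[0,v_0]$ and $P\le P_0$ on $[v_0,\infty)$. Since $I$ is concave and $I'\{P(v)\}$ decreases in $v$, we get

$$I\{P(v)\}-I\{P_0(v)\}\ge I'\{P(v)\}\{P(v)-P_0(v)\}\ge I'\{P(v_0)\}\{P(v)-P_0(v)\}.$$

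Integrating against $e^{-v}$, and using (A.2) and (A.3), we obtain

$$\sum_jS_j\ge\int_0^\infty e^{-v}I\{P(v)\}\,\mathrm dv\ge\int_0^\infty e^{-v}I\{P_0(v)\}\,\mathrm dv=f_{b_0}(x).\tag{A.4}$$

On the other hand, integration by parts and (A.1) give

$$\sum_jb_jS_j=\int_0^\infty e^{-v}P'(v)\,\mathrm dv=S-\bar\Phi(x)=b_0f_{b_0}(x).\tag{A.5}$$

Take $\alpha_0>0$ and $\alpha_1$ from Lemma 1 for this $x$ and $b_0$. The sign of $\alpha_1$ does not matter, because (A.5) is an equality. Since $S_j>0$,

$$\sum_jm(x,b_j)S_j\ge\alpha_0\sum_jS_j+\alpha_1\sum_jb_jS_j\ge(\alpha_0+\alpha_1b_0)f_{b_0}(x)=\bar F_{b_0}(x)=S.\qquad∎$$

### A.3 Proofs of the monotonicity results

*Proof of Theorem 1.* (a) Suppose first that $\boldsymbol\Sigma$ is non-singular and $\mathbf p\in(0,1)^D$. Define $w_j$ by $\bar F_{b_j}(w_j)=p_j$, so that $\bar C(\mathbf p)=S(\mathbf w)$. Since $G(\mathbf w)\le\bar\Phi(w_j)$, the number $x$ of Lemma 2 satisfies $x\ge w_j$ for every $j$. Lemmas 1 and 2 then give

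$$\sum_jp_j\frac{\partial\bar C}{\partial p_j}=\sum_jm(w_j,b_j)S_j\ge\sum_jm(x,b_j)S_j\ge\bar C(\mathbf p).\tag{A.6}$$

Applied at $t\mathbf p$, this says that $\bar C(t\mathbf p)/t$ is non-decreasing in $t\in(0,1]$.

Boundary values follow by continuity. A singular $\boldsymbol\Sigma$ is the limit of $\boldsymbol\Sigma_\eta=(1-\eta)\boldsymbol\Sigma+\eta\mathbf I$ as $\eta\downarrow0$. The margins do not depend on $\eta$, so the copulas converge pointwise.

(b) Take increasing finite sets $K_n$ whose union is dense in $K$. By (2.3) and continuity of the paths, $\chi_{K_n}(u)\to\chi_K(u)$. Part (a) now shows that $\chi_K(u)$ is non-increasing.

Let $K$ be non-degenerate, and fix $0<u_1<u_2<1$. Let $\mathbf s_1$ minimize the rate over $K$. There is a site $\mathbf s_2$ with $\rho_{12}<1$, since otherwise all correlations would equal one. Include both sites in every $K_n$. Put $w_j(u)=z_{\lambda_j}(u)$, so that $w_j(u)\le w_1(u)$ for all $j$.

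Whenever the correlation of $Z_1$ and $Z_2$ is less than one,

$$\Pr\{Z_1>w_1(u),Z_2>w_2(u)\}<\bar\Phi\{w_1(u)\}.$$

By continuity and compactness, there is $\delta>0$ such that the left side is at most $\bar\Phi\{w_1(u)+\delta\}$ for all $u\in[u_1,u_2]$ and all correlations $(1-\eta)\rho_{12}$ with $\eta\in[0,1/2]$. For the sites $K_n$ and the matrix $\boldsymbol\Sigma_\eta$, we therefore have $x\ge w_j(u)+\delta$ for every $j$.

The pairs $(w_j(u),b_j)$ lie in a compact subset of $\mathbb R\times(0,\infty)$ that does not depend on $n$ or $\eta$. By Lemma 1, there is $\zeta>0$ with $m(w,b)\ge(1+\zeta)m(w+\delta,b)$ on that set. Hence, for $\mathbf p=(1-u)\mathbf 1$ and $u\in[u_1,u_2]$, the left side of (A.6) is at least $(1+\zeta)\bar C(\mathbf p)$. We integrate, then let $\eta\to0$ and $n\to\infty$, to get

$$\chi_K(u_2)\le\Big(\frac{1-u_2}{1-u_1}\Big)^\zeta\chi_K(u_1).$$

Since $\chi_K(u_1)>0$ by (2.3), the decrease is strict. ∎

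*Proof of Proposition 1.* Suppose that $\Pr(V>v)$ is log-concave. By continuity, we may take $\boldsymbol\Sigma$ non-singular. Let $N=\min_jZ_j$, and write $\Pr(N>w)=\bar\Phi(x)$, so that $x\ge w$. By (A.2), the hazard rate of $N$ at $w$ is at least $H(x)\ge H(w)$. Thus $N$ is smaller than $Z_1$ in the hazard rate order.

This order is preserved by adding an independent variable with a log-concave survivor function (Shaked and Shanthikumar, 2007, Lemma 1.B.3). Hence $\Pr(N+bV>w)/\Pr(Z_1+bV>w)$ is non-increasing in $w$, as required.

Conversely, take two sites with $\rho_{12}=1-2\varepsilon^2$. Then $N$ has the law of $(1-\varepsilon^2)^{1/2}\xi_1-\varepsilon|\xi_2|$, with $\xi_1,\xi_2$ independent standard normal. Let $F$ and $f$ be the distribution function and density of $Z_1+bV$. Conditioning on $(V,\xi_2)$ and differentiating at $\varepsilon=0$ gives

$$\lim_{\varepsilon\downarrow0}\frac{1-\chi_K\{F(w)\}}{\varepsilon}=\sqrt{\frac2\pi}\,\frac{f(w)}{1-F(w)}.$$

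The right side must therefore be non-decreasing in $w$. So $V+Z_1/b$ has a log-concave survivor function for every $b>0$. Letting $b\to\infty$ shows that $V$ has one too. ∎

## B Convergence of the exceedance coefficients

We often drop the argument $u$, and we write $r_*=r_{\lambda_*}(u)$.

### B.1 The marginal correction

**Lemma 3.** *(a) For each $u$, $r_\lambda(u)$ is positive and increasing in $\lambda$. On $(0,\lambda_*]$ it is Lipschitz with constant*

$$\kappa=(1+r_*)H\{\lambda_*-z_{\lambda_*}(u)\}.$$

*(b) As $u\to1$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$, we have $r_\lambda(u)=\{1+O(e^{-cL^2})\}g_\lambda(L)$, and (3.2) holds. Moreover, $\kappa=\exp\{-L^2/(2\lambda_*^2)+O(L)\}$.*

*Proof.* (a) Put $z=z_\lambda(u)$, $a=z-\lambda$ and $y=e^{\lambda^2/2-\lambda z}=(1-u)(1+r_\lambda)$. Then $y\phi(a)=\phi(z)$, and (2.2) reads $1-u=\bar\Phi(z)+y\Phi(a)$. It follows that

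$$\frac{r_\lambda}{1+r_\lambda}=\bar\Phi(a)-\frac{\phi(a)}{\phi(a+\lambda)}\bar\Phi(a+\lambda)=\phi(a)\int_0^\infty e^{-at-t^2/2}(1-e^{-\lambda t})\,\mathrm dt.\tag{B.1}$$

Call this function $q_\lambda(a)$. It is positive, and hence so is $r_\lambda$.

Now differentiate $1-u=\bar\Phi(z)+y\Phi(a)$ in $\lambda$. The terms in $\partial z/\partial\lambda$ cancel, leaving $\Phi(a)\,\partial y/\partial\lambda=y\phi(a)$. Thus

$$\frac{\partial r_\lambda}{\partial\lambda}=(1+r_\lambda)H(\lambda-z_\lambda)>0.$$

Both factors increase with $\lambda$, which proves (a).

(b) Since $a\ge\Phi^{-1}(u)-\lambda\to\infty$ and $q_\lambda(a)\le\bar\Phi(a)$, we have $r_\lambda\to0$ uniformly. By the definition of $r_\lambda$,

$$a=a_0-\lambda^{-1}\log(1+r_\lambda),\qquad a_0=L/\lambda-\lambda/2.$$

Hence $r_\lambda=O(e^{-cL^2})$, and then $a-a_0=O(e^{-cL^2})$. This gives the estimate of $\kappa$, because $H(-a)=\phi(a)/\Phi(a)$.

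By (B.1), the derivative of $\log q_\lambda$ is $O(L)$ between $a$ and $a_0$. Also, $q_\lambda(a_0)=g_\lambda(L)$. This proves the estimate of $r_\lambda$. Finally, (B.1) at $a_0$ gives

$$g_\lambda(L)=\phi(a_0)\int_0^\infty e^{-Lt/\lambda}\,2e^{-t^2/2}\sinh(\lambda t/2)\,\mathrm dt.\tag{B.2}$$

We have $2e^{-t^2/2}\sinh(\lambda t/2)=\lambda t+(\lambda^3/24-\lambda/2)t^3+O(t^5)$, and only odd powers of $t$ occur. Watson's lemma yields (3.2) and all further terms. ∎

*Proof of Theorem 2.* The lower bound follows from Theorem 1, and it is attained by a single site. The upper bound follows from (2.3), because $M_u\le(1+r_*)M$.

For sharpness of the upper bound, take $D$ sites with rate $\lambda_*$ and independent $Z_j$. Put $y_0=e^L/(1+r_*)$. Then $\chi_K(u)=(1+r_*)\{\mathrm E(M)-\mathrm E(M-y_0)_+\}$. Since $\mathrm E(A_1)=1$,

$$\mathrm E(M-y_0)_+=\int_{y_0}^\infty\Pr(A_1>y)^D\,\mathrm dy\le\Pr(A_1>y_0)^{D-1}.$$

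On the other hand, $\mathrm E(M)\ge(y_0/2)\Pr(A_1>y_0/2)^D$. The ratio $\mathrm E(M-y_0)_+/\mathrm E(M)$ thus tends to zero as $D\to\infty$. ∎

### B.2 A dimension-free linearization

To linearize $\mathrm E(M_u)$, we must control near-ties between sites with different rates. We do so by Gaussian integration by parts, as in proofs of the Sudakov–Fernique inequality (Chatterjee, 2005; Chernozhukov et al., 2015). Belloni et al. (2024) give related bounds on near-ties between Gaussian maxima. Here the inequality $(\lambda_j-\lambda_k)^2\le\gamma_{jk}$ removes the need for any assumption on $\rho$.

**Lemma 4.** *Let $\Delta=(1+r_*)(1+\lambda_*^2/2)\kappa^2$. For every $u\in(0,1)$,*

$$0\le\chi_K+\int r_\lambda(u)\,\mu(\mathrm d\lambda)-\mathrm E(M_u)\le\Delta/2.$$

*Proof.* Define

$$\psi(\varepsilon)=\mathrm E\Big\{\min_{\mathbf s\in K}(1+\varepsilon r_{\lambda_{\mathbf s}})A(\mathbf s)\Big\},\qquad 0\le\varepsilon\le1.$$

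This function is concave, with $\psi(0)=\chi_K$ and $\psi(1)=\mathrm E(M_u)$.

*Step 1: the right derivative at zero.* Let $\mathbf s_\varepsilon$ attain the minimum inside the expectation. The difference quotient of that minimum between $0$ and $\varepsilon$ lies between $r_{\lambda_{\mathbf s_\varepsilon}}M$ and $r_{\lambda^\circ}M$. Every limit point of $\mathbf s_\varepsilon$ as $\varepsilon\downarrow0$ minimizes $A$, and so has rate at least $\lambda^\circ$. As $r_\lambda$ is continuous and increasing in $\lambda$, the quotient tends to $r_{\lambda^\circ}M$. By dominated convergence,

$$\psi'(0+)=\int r_\lambda\,\mu(\mathrm d\lambda).$$

Concavity now gives the first inequality.

*Step 2: reduction to finitely many sites.* The second inequality follows if $\psi(\varepsilon)+\Delta\varepsilon^2/2$ is convex on $[0,1]$. Convexity is preserved under pointwise limits. The approximations by $K_n$ and $\boldsymbol\Sigma_\eta$ in Appendix A.3 make $\psi$ converge pointwise, since the minimum is bounded by $(1+r_*)A_1$, whose law is fixed and integrable. It therefore suffices to show $\psi''\ge-\Delta$ for $D$ sites with rates at most $\lambda_*$ and a non-singular correlation matrix.

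*Step 3: the Hessian.* Let $T(\mathbf x)=\mathrm E(\min_jx_jA_j)$ on $(0,\infty)^D$. In logarithmic coordinates it is a convolution with a Gaussian density, so it is smooth. With subscripts denoting partial derivatives,

$$T_j=\mathrm E\{A_j\mathbb I(B_j)\},\qquad B_j=\{x_jA_j<x_kA_k\text{ for all }k\ne j\}.$$

The function $T_j$ is homogeneous of degree zero and non-decreasing in $x_k$ for $k\ne j$. Hence the symmetric matrix $n_{jk}=x_jx_kT_{jk}$ has zero row sums and non-negative off-diagonal entries. For any symmetric matrix $Q$, the zero row sums give

$$\sum_{j,k}n_{jk}Q_{jk}=-\frac12\sum_{j\ne k}n_{jk}(Q_{jj}+Q_{kk}-2Q_{jk}).\tag{B.3}$$

Put $r_j=r_{\lambda_j}$ and $x_j=1+\varepsilon r_j\in[1,1+r_*]$. By Lemma 3,

$$\Big|\frac{r_j}{x_j}-\frac{r_k}{x_k}\Big|=\frac{|r_j-r_k|}{x_jx_k}\le\kappa|\lambda_j-\lambda_k|\le\kappa\sqrt{\gamma_{jk}}.$$

Applying (B.3) with $Q_{jk}=r_jr_k/(x_jx_k)$, we get

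$$-\psi''(\varepsilon)\le\frac{\kappa^2}2\sum_{j\ne k}n_{jk}\gamma_{jk}.\tag{B.4}$$

*Step 4: integration by parts.* Tilting the law of $\mathbf Z$ by $e^{\theta Z_j-\theta^2/2}$ shifts each $Z_k$ by $\theta\rho_{jk}$. Therefore

$$\mathrm E\{e^{\theta Z_j-\theta^2/2}A_j\mathbb I(B_j)\}=e^{\theta\lambda_j}\,T_j\big(x_1e^{\theta\lambda_1\rho_{j1}},\dots,x_De^{\theta\lambda_D\rho_{jD}}\big).$$

Differentiating at $\theta=0$ gives

$$\mathrm E\{Z_jA_j\mathbb I(B_j)\}=\lambda_jT_j+\sum_k\lambda_k\rho_{jk}x_kT_{jk}.$$

Multiply by $\lambda_jx_j$, sum over $j$, and apply (B.3) with $Q_{jk}=\lambda_j\lambda_k\rho_{jk}$. Since $\lambda_j^2-\lambda_jZ_j=\lambda_j^2/2-\log A_j$, this yields

$$\frac12\sum_{j\ne k}n_{jk}\gamma_{jk}=\sum_jx_j\,\mathrm E\{(\lambda_j^2/2-\log A_j)A_j\mathbb I(B_j)\}.$$

The events $B_j$ are disjoint, $-y\log y\le1$ for $y>0$, and $\sum_jx_jT_j=T\le1+r_*$. So the right side is at most $(1+r_*)(1+\lambda_*^2/2)$. Together with (B.4), this gives $\psi''\ge-\Delta$. ∎

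### B.3 Proofs of the rate results

*Proof of Theorem 3.* Expansion (3.2) is part of Lemma 3.

We first show that

$$\mu\big((\lambda',\lambda_*]\big)>0\qquad\text{for every }0<\lambda'<\lambda_*.\tag{B.5}$$

Choose $\delta>0$ with $4\lambda_*\delta<\lambda_*^2-\lambda'^2$. The event $\{\max_K|Z|<\delta\}$ has positive probability, because the support of a centered Gaussian measure on a separable Banach space contains the origin (Bogachev, 1998, Section 3.6). On this event, $\log A<\lambda_*\delta-\lambda_*^2/2$ at a site with rate $\lambda_*$, while $\log A>-\lambda_*\delta-\lambda'^2/2$ at every site with rate at most $\lambda'$. Hence $\lambda^\circ>\lambda'$ on this event. Since $M>0$, (B.5) follows.

Next, (2.3) gives $\chi_K(u)=\mathrm E(M_u)-R$, where $R=\mathrm E(M_u-e^L)_+$. By Lemma 4,

$$\Big|\chi_K(u)-\chi_K-\int r_\lambda(u)\,\mu(\mathrm d\lambda)\Big|\le R+\Delta/2.\tag{B.6}$$

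Choose two sites with $\rho_{12}<1$. The variance of $(\lambda_1Z_1+\lambda_2Z_2)/2$ is then less than $\lambda_*^2$. Choose $\sigma\in(0,\lambda_*)$ such that $\sigma^2$ exceeds both this variance and $\lambda_*^2/2$.

For $q\ge1$, we have $(y-e^L)_+\le y^qe^{-(q-1)L}$ for all $y>0$. Moreover, $M_u\le(1+r_*)(A_1A_2)^{1/2}$ and $\mathrm E\{(A_1A_2)^{q/2}\}\le e^{q^2\sigma^2/2}$. Taking $q=L/\sigma^2$ for large $L$ gives

$$R\le(1+r_*)^q\,e^{q^2\sigma^2/2-(q-1)L}=\exp\{-L^2/(2\sigma^2)+O(L)\}.$$

By Lemma 3, $\Delta=\exp\{-L^2/\lambda_*^2+O(L)\}$. It obeys the same bound, because $2\sigma^2>\lambda_*^2$.

Finally, fix $\lambda'\in(\sigma,\lambda_*)$. By (B.5) and Lemma 3,

$$\int r_\lambda\,\mu(\mathrm d\lambda)\ge\mu\big((\lambda',\lambda_*]\big)\,r_{\lambda'}=\exp\{-L^2/(2\lambda'^2)+O(L)\}.\tag{B.7}$$

So the right side of (B.6) is $O(e^{-cL^2})$ times this integral. The measure $\mu$ has compact support in $(0,\infty)$, so Lemma 3(b) allows us to replace $r_\lambda$ by $g_\lambda$. This proves (3.1). ∎

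*Proof of Corollary 1.* (a) The upper bound follows from Theorem 2 and Lemma 3. The lower bound follows from (B.6) and (B.7) on letting $\lambda'\uparrow\lambda_*$.

(b) Put $\tau(\lambda)=(\lambda^{-2}-\lambda_*^{-2})/2$ and $v(\lambda)=(\lambda/\lambda_*)^3e^{(\lambda_*^2-\lambda^2)/8}$. By (3.2), uniformly on the support of $\mu$,

$$g_\lambda(L)/g_{\lambda_*}(L)=\{1+O(L^{-2})\}\,v(\lambda)\,e^{-L^2\tau(\lambda)}.$$

As $\lambda\uparrow\lambda_*$, we have $v(\lambda)\to1$ and $\tau(\lambda)\sim(\lambda_*-\lambda)/\lambda_*^3$. The image of the measure $v(\lambda)\mu(\mathrm d\lambda)$ under $\tau$ therefore gives $[0,t]$ a mass asymptotic to $C(\lambda_*^3t)^\beta$ as $t\downarrow0$. By Karamata's theorem (Feller, 1971, Section XIII.5), its Laplace transform at $L^2$ is asymptotic to $C\,\Gamma(1+\beta)(\lambda_*^3/L^2)^\beta$. Now apply (3.1) and (3.2).

(c) The rate takes finitely many values, so (B.5) gives $\mu_*>0$. By (3.2), each smaller rate contributes a relative error $O(e^{-cL^2})$ to (3.1). For a constant rate, $\mu$ is a single atom of mass $\chi_K$.

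If all $\gamma_{jk}$ with $j\ne k$ are positive, ties have probability zero, and site $j$ contributes $\mathrm E\{A_j\mathbb I(A_j<A_k\text{ for all }k\ne j)\}$ to $\mu$. Under the law tilted by $A_j$, the differences $\log A_k-\log A_j$ keep their covariances and have means $-\gamma_{jk}/2$. This gives the formula for $\mu_*$. ∎

## References

Belloni, A., Fang, E. X. and Shen, S. (2024) Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Bogachev, V. I. (1998) *Gaussian Measures*. American Mathematical Society.

Borell, C. (1975) The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* **30**, 207–216.

Breiman, L. (1965) On some limit theorems similar to the arc-sin law. *Theory of Probability and Its Applications* **10**, 323–331.

Castro-Camilo, D. and Huser, R. (2020) Local likelihood estimation of complex tail dependence structures, applied to U.S. precipitation extremes. *Journal of the American Statistical Association* **115**, 1037–1054. Statements are quoted from arXiv:1710.00875.

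Chatterjee, S. (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015) Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* **162**, 47–70.

Dell'Oro, L., Gaetan, C. and Opitz, T. (2026) Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.

Ehrhard, A. (1983) Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* **53**, 281–301.

Engelke, S., Opitz, T. and Wadsworth, J. L. (2019) Extremal dependence of random scale constructions. *Extremes* **22**, 623–666.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Volume II. Second edition. Wiley.

Hashorva, E., Peng, Z. and Weng, Z. (2016) Higher-order expansions of distributions of maxima in a Hüsler–Reiss model. *Methodology and Computing in Applied Probability* **18**, 181–196.

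Huser, R., Opitz, T. and Thibaud, E. (2017) Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. *Spatial Statistics* **21**, 166–186.

Huser, R. and Wadsworth, J. L. (2019) Modeling spatial processes with unknown extremal dependence class. *Journal of the American Statistical Association* **114**, 434–444.

Hüsler, J. and Reiss, R.-D. (1989) Maxima of normal random vectors: between independence and complete dependence. *Statistics & Probability Letters* **7**, 283–286.

Karlin, S. and Novikoff, A. (1963) Generalized convex inequalities. *Pacific Journal of Mathematics* **13**, 1251–1279.

Krupskii, P., Huser, R. and Genton, M. G. (2018) Factor copula models for replicated spatial data. *Journal of the American Statistical Association* **113**, 467–479.

Manner, H. and Segers, J. (2011) Tails of correlation mixtures of elliptical copulas. *Insurance: Mathematics and Economics* **48**, 153–160.

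Nag, P., Gunawan, D. and Klein, N. (2026) Bayesian neural factor copula model for spatial data. arXiv:2611.36610.

Rootzén, H., Segers, J. and Wadsworth, J. L. (2018) Multivariate generalized Pareto distributions: parametrizations, representations, and properties. *Journal of Multivariate Analysis* **165**, 117–131.

Sampford, M. R. (1953) Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics* **24**, 130–132.

Shaked, M. and Shanthikumar, J. G. (2007) *Stochastic Orders*. Springer.

Sudakov, V. N. and Tsirelson, B. S. (1978) Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics* **9**, 9–18.
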